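# Minimax generalization bounds under graph-mixing on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abélès, Clerico and Neu bounded the generalization error on data whose dependence decays with graph distance. Their bound uses one mixing coefficient and one fractional chromatic number, and they asked whether finer graph parameters and better estimators exist. We answer both questions with an energy functional on sample weights. Under the same assumption, it gives a PAC-Bayesian bound that is never more than three times theirs and is often smaller by a power of the sample size. On every graph, the same functional with distances doubled gives a lower bound for all learning algorithms and all risk certificates. This determines the minimax rate up to constants on every graph under algebraic mixing, and for every mixing profile on doubling graphs. In both cases, rate-optimal weights can be computed in polynomial time. For two-sided mixing we prove a second bound, again on arbitrary graphs, and a nearly matching lower bound.

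## 1 INTRODUCTION

Suppose that a pollution model is trained on readings from a sensor network that is dense in town and sparse in the countryside. Nearby sensors give similar readings, so a hundred urban sensors may carry less information than ten rural ones. How much is such a data set worth, and how should a learner weigh its examples? The answers depend on the shape of the network at all distances.

Abélès, Clerico and Neu (2024a) proposed a model for this situation. The examples sit on the $n$ vertices of a graph $G$. Conditioning on all losses at distance at least $d$ from a vertex lowers its expected loss by at most $\phi_d$. Using the online-to-PAC conversion of Lugosi and Neu (2023), they proved a generalization bound of order $\phi_d+(\chi_f^{(d)}t/n)^{1/2}$. Here $\chi_f^{(d)}$ is a fractional chromatic number, and $t$ collects the complexity and confidence terms. They left open whether finer properties of $G$ give better bounds, and how to exploit $G$ to improve on the empirical mean.

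In this paper we attach a rate $\rho(a,t)$ to every weighting $a$ of the vertices, and show that it bounds the generalization error of the $a$-weighted empirical loss (Theorem 2). Conversely, no algorithm beats $\min_a\rho(a,t)$ by more than a universal factor, once $\phi_d$ is replaced by $\phi_{2d}$ in this rate (Theorem 3). Neither result restricts the graph or the profile $\phi$. The replacement costs only a constant if either of the two satisfies a doubling condition. In that case we also compute rate-optimal weights in polynomial time, and show that ordinary empirical risk minimization on a suitable subsample is rate-optimal (Corollary 1). Theorem 4 treats the case where conditional means are controlled from both sides.

For data with a dependency graph, chromatic bounds go back to Janson (2004), and Ralaivola et al. (2010) gave PAC-Bayesian versions. Lampert et al. (2018) allowed weak dependence inside color classes, at a single threshold. Wang et al. (2014) showed that reweighting helps when examples are built from shared independent objects. Abélès et al. (2024b) treated temporal mixing. Chen et al. (2026) obtained optimal rates under Dobrushin's condition, a different assumption that bounds the total influence on each site.

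The closest concentration results concern lattices. Dedecker (2001) proved Hoeffding-type inequalities whose variance term sums conditional expectations over all distances. Blanchard et al. (2023) improved them for slow decay, using a multiscale martingale decomposition of a rectangle. Both works control conditional means in absolute value and use orderings of $\mathbb Z^k$. Our arguments use no ordering, and our main theorems need only one-sided control.

Several of our tools are borrowed. Telescoping over distances appears in Dedecker (2001). Differentiating a Laplace transform and separating near from far terms is the method of Janson (1990). Our hard instances are common-shock models in the style of Marshall and Olkin (1967), and we find them with the game-solving scheme of Freund and Schapire (1999).

## 2 THE GENERALIZATION PROBLEM

Let $G$ have vertex set $V$, with $|V|=n$, and graph distance $\operatorname{dist}$, which may be infinite. The data set $S_n=(Z_v)_{v\in V}$ has a common marginal $\mu$. For a measurable loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$ and a probability vector $a\in\Delta_V$, put
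$$\mathcal L(w)=\mathbb E_\mu[\ell(w,Z)],\qquad \widehat{\mathcal L}_a(w)=\sum_v a_v\,\ell(w,Z_v).$$
We write $\mathbf u_T$ for the uniform distribution on $T\subseteq V$, and $\mathbf u=\mathbf u_V$. Thus $\widehat{\mathcal L}_{\mathbf u}$ is the usual empirical loss.

An algorithm maps $S_n$ to a distribution $\widehat P$ on $\mathcal W$, and both losses extend to distributions by averaging. A prior $P$ is a distribution on $\mathcal W$ that does not depend on the data. The symbol $\le_\delta$ denotes an inequality that holds with probability at least $1-\delta$, simultaneously for all $\widehat P$ with $\mathrm{KL}(\widehat P|P)<\infty$.

### 2.1 The chromatic bound

A *profile* is a non-increasing sequence $\phi=(\phi_d)_{d\ge1}$ in $[0,\infty]$. The next definition and assumption are those of Abélès et al. (2024a).

**Definition 1.** A family $(X_v)_{v\in V}$ of centered random variables is *$(G,\phi)$-mixing* if, for all $v\in V$ and $d\ge1$,
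$$\mathbb E\big[X_v\,\big|\,X_u:\operatorname{dist}(u,v)\ge d\big]\le\phi_d .$$

**Assumption 1.** For each $w\in\mathcal W$, the variables $X_v(w)=\mathcal L(w)-\ell(w,Z_v)$ are $(G,\phi)$-mixing.

A set is *$d$-stable* if its distinct elements are at distance at least $d$. The number $\chi_f^{(d)}$ is the least value of $\sum_i c_i$ over all identities $\sum_i c_i\mathbf 1_{T_i}=\mathbf 1_V$ with $c_i\ge0$ and $d$-stable sets $T_i$. The main theorem of that paper has the following quantitative form.

**Theorem 1** (Abélès et al., 2024a, Corollary 2). *Under Assumption 1, for any prior $P$, any $d\in\{1,\dots,n\}$ and any $\delta\in(0,1)$,*
$$\mathcal L(\widehat P)\le_\delta\widehat{\mathcal L}_{\mathbf u}(\widehat P)+\phi_d+\Big(\sqrt{3\,\mathrm{KL}(\widehat P|P)+9}+\sqrt{\tfrac12\log\tfrac1\delta}\Big)\sqrt{\chi_f^{(d)}/n}.$$

### 2.2 Going beyond a single distance

Theorem 1 treats all pairs closer than $d$ as fully dependent, even when $\phi$ says that most of them are nearly independent. It is also governed by the densest region of the graph, which a learner could downweight. To remove both losses, we use all the coefficients $\phi_d$ together and measure neighborhoods by the weight they carry.

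## 3 TECHNICAL TOOLS

This section introduces the rate, two concentration inequalities, and the hard instances. The propositions are proved in Appendix A.

### 3.1 Basic definitions

Set $\phi_0=\infty$ and $\phi_\infty=\lim_d\phi_d$. For $s\ge0$, let
$$B_s(v)=\{u\in V:\phi_{\operatorname{dist}(u,v)}>s\}.$$
This set contains $v$, and $u\in B_s(v)$ if and only if $v\in B_s(u)$. As a function of $s$, it is decreasing, piecewise constant and right-continuous. Every $(G,\phi)$-mixing family satisfies
$$\mathbb E\big[X_v\,\big|\,X_u:u\notin B_s(v)\big]\le s.\tag{1}$$
Indeed, the complement of $B_s(v)$ is either empty or equal to $\{u:\operatorname{dist}(u,v)\ge d\}$ for some $d$ with $\phi_d\le s$. The case $d=\infty$ follows by letting $d\to\infty$ in Definition 1.

For $m\in[0,\infty)^V$ we write $m(A)=\sum_{v\in A}m_v$. The symbol $\wedge$ denotes a minimum.

**Definition 2.** The *energy* of $m\in[0,\infty)^V$ at risk level $q\in[0,1]$ is
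$$\mathcal E_q(m)=\sum_v m_v\int_0^q\big(1\wedge m(B_s(v))\big)\,ds.$$
For $q,t>0$ and $a\in\Delta_V$, the *rate* is $\rho_q(a,t)=t/\lambda$, where $\lambda$ solves $\mathcal E_q(\lambda a)=t$. We set $\rho_q^*(t)=\min_a\rho_q(a,t)$.

The energy is concave and non-decreasing in $q$, and
$$c\,\mathcal E_q(m)\le\mathcal E_q(cm)\le c^2\mathcal E_q(m)\qquad(c\ge1).\tag{2}$$
Hence $\lambda$ exists, is unique, and depends continuously on $a$. Since $\mathcal E_q(\lambda a)/\lambda$ is non-decreasing in $\lambda$ and at most $q$, the rate is non-decreasing in $t$ and at most $q$. For the same reason,
$$\rho_q(a,t)\le\max\{t,\mathcal E_q(\lambda a)\}/\lambda\qquad\text{for all }\lambda>0.\tag{3}$$

For an explicit estimate, fix $\eta\ge0$. Bound the integrand by $1$ for $s<\eta$ and by $m(B_s(v))$ otherwise. This gives $\rho_q\le\eta+tI/\rho_q$, and therefore
$$\rho_q(a,t)\le\eta+\sqrt{tI},\qquad\text{where } I=\sum_{u,v}a_ua_v\big((q\wedge\phi_{\operatorname{dist}(u,v)})-\eta\big)_+.\tag{4}$$
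For $q=1$ and $\eta=0$, the largest value of $1/I$ is the maximum diversity of Leinster and Meckes (2016).

We also use the convex envelope $\bar\rho_q(a,t)\le\rho_q(a,t)$. It is the minimum of $\sum_i\pi_i\rho_q(a^i,t)$ over finite convex combinations $a=\sum_i\pi_ia^i$, and it is attained by Carathéodory's theorem. Take an optimal family $(c_i,T_i)$ for $\chi_f^{(d)}$, and write $\mathbf u=\sum_i(c_i|T_i|/n)\mathbf u_{T_i}$. Applying (4) with $\eta=\phi_d$ and then Cauchy–Schwarz gives
$$\bar\rho_q(\mathbf u,t)\le\phi_d+\frac1n\sum_ic_i\sqrt{qt|T_i|}\le\phi_d+\sqrt{qt\chi_f^{(d)}/n}.\tag{5}$$

A tilde marks quantities computed from the profile $\tilde\phi_d=\phi_{2d}$. Clearly $\tilde\rho_q\le\rho_q$, and often the two are comparable.

**Proposition 1.** *Let $K\ge1$. The inequality $\rho_q(a,t)\le K'\tilde\rho_q(a,t)$ holds for all $q,a,t$ in each of the following cases.*

*(a) The graph is arbitrary and $\phi_d\le K\phi_{2d}$ for all $d$. Here $K'=K$.*

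*(b) The profile is arbitrary and, for each $j$, every ball of radius $j$ is covered by $K$ sets of diameter at most $j/2$. Here $K'=2K^2$.*

Case (a) includes algebraic mixing, $\phi_d=Cd^{-r}$, with $K=2^r$. The next result shows that discarding examples is essentially as good as reweighting them.

**Proposition 2.** *For every $G,\phi,q,t$, some non-empty $T\subseteq V$ satisfies $\rho_q(\mathbf u_T,t)\le8\rho_q^*(t)$.*

### 3.2 Concentration of $(G,\phi)$-mixing processes

The energy bounds the cumulant generating function.

**Proposition 3.** *If $(X_v)$ is $(G,\phi)$-mixing with values in $[q-1,q]$, then for all $m\in[0,\infty)^V$,*
$$\log\mathbb E\,e^{\sum_vm_vX_v}\le\mathcal E_q(m).$$

When $(-X_v)$ is also mixing, we can exploit cancellations inside each neighborhood. The relevant quantity is
$$\gamma(a,t)=\max_{\omega\in[0,\infty)^V,\ \omega(V)\le t}\ \sum_va_v\int_0^1\Big(1\wedge\sqrt{\omega(B_s(v))}\Big)\,ds.$$

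**Proposition 4.** *Suppose that $(X_v)$ and $(-X_v)$ are $(G,\phi)$-mixing and $|X_v|\le1$. For $a\in\Delta_V$, $t>0$ and $\lambda=t/(24\gamma(a,t))$,*
$$\log\mathbb E\,e^{\lambda\sum_va_vX_v}\le t/2.$$

### 3.3 Shock models on graphs

In our hard instances, each set $C\subseteq V$ receives a Poisson number of shocks with mean $y_C$. A vertex has loss one exactly when it is hit. For a slightly better hypothesis, the means are $y_C-z_C$.

**Definition 3.** A *shock model* with parameters $(q,t)$ consists of numbers $0\le z_C\le y_C$, indexed by the non-empty sets $C\subseteq V$, such that:

- (S1) $\sum_{C\ni v}y_C=q$ for every $v$;
- (S2) for all $v$ and $d\ge1$, the sets that contain both $v$ and a vertex at distance at least $d$ from $v$ have total $y$-mass at most $\phi_d$;
- (S3) $\sum_Cz_C^2/y_C\le t/8$, with $0/0=0$.

Its *shift* at $v$ is $D_v=\sum_{C\ni v}z_C\in[0,q]$.

Condition (S2) ensures mixing, and (S3) makes the two hypotheses hard to tell apart.

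**Proposition 5.** *Let $q\in(0,1]$ and $t\ge\log2$.*

*(a) For every $a\in\Delta_V$, some shock model has $\sum_va_vD_v=\tilde\rho_q(a,t)/4$.*

*(b) With a number of elementary real operations polynomial in $n$, one can compute $\hat a\in\Delta_V$ and a shock model with $\min_vD_v\ge\tilde\rho_q(\hat a,t)/5$.*

Part (b) is proved by letting an online learner choose weights against the responses from part (a). One run produces both a weighting and an instance that is hard for every algorithm.

## 4 OPTIMAL GENERALIZATION BOUNDS UNDER GRAPH-MIXING

We begin with the upper bound.

**Theorem 2.** *Let Assumption 1 hold. Fix a prior $P$, weights $a\in\Delta_V$, $q\in(0,1]$ and $\delta\in(0,1)$, and put $\hat t=2\,\mathrm{KL}(\widehat P|P)+3+\log\frac1\delta$. Then*
$$q\wedge\mathcal L(\widehat P)\le_\delta\widehat{\mathcal L}_a(\widehat P)+2\bar\rho_q(a,\hat t).$$
*In particular, $\mathcal L(\widehat P)\le_\delta\widehat{\mathcal L}_a(\widehat P)+2\rho_1(a,\hat t)$.*

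*Proof.* Fix $t>0$ and a decomposition $a=\sum_i\pi_ia^i$ that attains $\bar\rho=\bar\rho_q(a,t)$. Put
$$\rho_i=\rho_q(a^i,t),\qquad m^i=ta^i/\rho_i,\qquad\theta_i=\pi_i\rho_i/\bar\rho,\qquad\lambda=t/\bar\rho.$$
Then $\sum_i\theta_i=1$ and $\sum_i\theta_im^i=\lambda a$. The function $h(p)=\sum_i\theta_i\mathcal E_p(m^i)$ is concave and non-decreasing, with $h(0)=0$ and $h(q)=t$.

Since $X_v(w)\in[\mathcal L(w)-1,\mathcal L(w)]$, Proposition 3 and Hölder's inequality give
$$\mathbb E\exp\big(\lambda(\mathcal L(w)-\widehat{\mathcal L}_a(w))-h(\mathcal L(w))\big)\le1.$$
Integrate over $w\sim P$ and apply Markov's inequality. Then use the Donsker–Varadhan inequality $\int F\,d\widehat P\le\mathrm{KL}(\widehat P|P)+\log\int e^FdP$, and Jensen's inequality for $h$. We obtain
$$\lambda\big(\mathcal L(\widehat P)-\widehat{\mathcal L}_a(\widehat P)\big)\le_\delta\mathrm{KL}(\widehat P|P)+\log\tfrac1\delta+xt,\qquad x=\max\{1,\mathcal L(\widehat P)/q\}.$$

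Take a union bound over $j=0,1,\dots$, with $\delta_j=2^{-j-1}\delta$ and $t_j=j+\log(1/\delta_j)$. For $j=\lceil\mathrm{KL}(\widehat P|P)\rceil$ we have $t_j\le\hat t$, so
$$\mathcal L(\widehat P)\le\widehat{\mathcal L}_a(\widehat P)+(1+x)\bar\rho_q(a,\hat t).$$
Dividing by $x\ge1$ gives the claim. ∎

By (5), the error term for $a=\mathbf u$ and $q=1$ is at most three times that of Theorem 1, for every graph and every $d$. A smaller $q$ gives a sharper bound on $\mathcal L(\widehat P)$ whenever the right-hand side is below $q$.

For the converse, take $\mathcal W=\{1,\dots,M\}$, $\mathcal Z=\{0,1\}^M$ and $\ell(w,z)=z(w)$. Let $\mathcal P_{M,q}$ be the set of laws of $S_n$ that have a common marginal and satisfy Assumption 1 and $\max_w\mathcal L(w)\le q$. A *$\delta$-certificate* is any measurable function $U$ such that, under each law in $\mathcal P_{M,q}$, with probability at least $1-\delta$ we have $\mathcal L(w)\le U(S_n,w)$ for all $w$. Algorithms and certificates may use $G$, $\phi$ and $q$.

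**Theorem 3.** *The following hold for every graph, every profile and every $q\in(0,1]$, with $c=1/200$.*

*(i) Let $M\ge2$ and $a\in\Delta_V$. Under some law in $\mathcal P_{M,q}$,*
$$\mathbb E\max_w\big(\mathcal L(w)-\widehat{\mathcal L}_a(w)\big)\ge c\,\tilde\rho_q(a,\log M).$$

*(ii) Let $M\ge2$. For every algorithm, under some law in $\mathcal P_{M,q}$,*
$$\mathbb E\,\mathcal L(\widehat P)-\min_w\mathcal L(w)\ge c\,\tilde\rho_q^*(\log M).$$

*(iii) Let $M\ge1$ and $\delta\le1/8$. For every $\delta$-certificate there is a law in $\mathcal P_{M,q}$ whose best hypothesis $w$ satisfies, with probability at least $1/8$,*
$$U(S_n,w)\ge\mathcal L(w)+c\,\tilde\rho_q^*(\log(M/\delta)).$$

*In (ii) and (iii), $\tilde\rho_q^*(t)$ can be replaced by $\tilde\rho_q(\hat a,t)$, with $\hat a$ from Proposition 5.*

The proof is in Appendix A.6. Let $\mathfrak R$ be the minimax expected excess risk over $\mathcal P_{M,q}$. That is, $\mathfrak R$ is the infimum over algorithms of the supremum over laws of the left-hand side of (ii).

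**Corollary 1.** *For every graph, every profile, $q\in(0,1]$ and $M\ge2$,*
$$\tfrac1{200}\,\tilde\rho_q^*(\log M)\le\mathfrak R\le2\rho_q^*(\log M).$$
*In either case of Proposition 1, the two sides agree up to a factor $400K'$. Minimizing $\widehat{\mathcal L}_{\hat a}$ is then minimax optimal up to the same factor, and minimizing $\widehat{\mathcal L}_{\mathbf u_T}$ for a suitable $T\subseteq V$ is optimal up to a factor $3200K'$.*

*Proof.* Let $t=\log M$ and $\mathcal E_q(\lambda a)=t$. By Jensen's inequality and Proposition 3,
$$\mathbb E\max_w\big(\mathcal L(w)-\widehat{\mathcal L}_a(w)\big)\le\lambda^{-1}\log(Me^t)=2\rho_q(a,t).$$
Also $\mathbb E\min_w\widehat{\mathcal L}_a(w)\le\min_w\mathcal L(w)$. So a minimizer of $\widehat{\mathcal L}_a$ has expected excess risk at most $2\rho_q(a,t)$. The claims now follow from Theorem 3(ii) and Propositions 1 and 2. ∎

The upper bound in this proof applies to any class of $M$ hypotheses with losses in $[0,1]$ and risks at most $q$.

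The hard instances use rare shocks, which the one-sided Assumption 1 permits. Two-sided control can give faster rates.

**Theorem 4.** *Suppose that $(X_v(w))$ and $(-X_v(w))$ are $(G,\phi)$-mixing for every $w$. With $P,a,\delta,\hat t$ as in Theorem 2,*
$$\mathcal L(\widehat P)\le_\delta\widehat{\mathcal L}_a(\widehat P)+36\gamma(a,\hat t).$$
*Conversely, let $M\ge2$, and let $\check\gamma$ be computed from the profile $(\phi_{4d})_d$. For every algorithm, some law in $\mathcal P_{M,1}$ satisfies the two-sided condition and gives expected excess risk at least*
$$c'\min_a\check\gamma(a,\log M)\big/\sqrt{\log(2n)},$$
*where $c'>0$ is universal.*

*Proof.* For the upper bound, repeat the proof of Theorem 2 with Proposition 4, taking $\lambda=t/(24\gamma(a,t))$ and $h\equiv t/2$. The error at level $j$ is at most $\frac32t_j/\lambda=36\gamma(a,t_j)\le36\gamma(a,\hat t)$. The lower bound is proved in Appendix A.7. ∎

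We now evaluate the rates in some examples, with $q=1$ and $1\le t\le n$.

**Paths and spatial grids.** Let $G$ be the grid $\{1,\dots,N\}^k$, and put $b_s=\max_v|B_s(v)|$. A ball of radius $j$ is covered by $(4k)^k$ cubes with $\lfloor j/(2k)\rfloor+1$ points per side, so Proposition 1(b) applies. For uniform weights,
$$\mathcal E_1(\lambda\mathbf u)\le\lambda\int_0^1(1\wedge\lambda b_s/n)\,ds.$$
Conversely, the grid splits into $N_s=O_k(n/b_s)$ boxes, each contained in $B_s(v)$ for all of its vertices $v$. For any $a$, the boxes of weight at least $1/(2N_s)$ carry at least half of the weight. Hence
$$\mathcal E_1(\lambda a)\ge\frac\lambda2\int_0^1\Big(1\wedge\frac\lambda{2N_s}\Big)ds.$$
So uniform weights are optimal up to constants, and the rate satisfies $\rho\asymp\int_0^1\big(1\wedge\frac{tb_s}{n\rho}\big)ds$.

For $\phi_d=d^{-r}$ we have $b_s\asymp n\wedge s^{-k/r}$. For $\phi_d=e^{-d/\tau}$ we have $b_s\asymp n\wedge(1+\tau\log\frac1s)^k$. The truncation at $n$ has no effect, since $t/\rho\ge1$. Integrating gives the following orders, with constants depending only on $k$ and $r$.

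| $\phi_d$ | Theorem 1, best $d$ | Minimax rate |
|---|---|---|
| $d^{-r}$, $r<k$ | $(t/n)^{r/(2r+k)}$ | $(t/n)^{r/(r+k)}$ |
| $d^{-k}$ | $(t/n)^{1/3}$ | $\sqrt{(t/n)\log(en/t)}$ |
| $d^{-r}$, $r>k$ | $(t/n)^{r/(2r+k)}$ | $\sqrt{t/n}$ |
| $e^{-d/\tau}$, $1\le\tau^k\le n/t$ | $\sqrt{\tau^kt/n}\,\log^{k/2}\frac{en}{\tau^kt}$ | $\sqrt{\tau^kt/n}$ |

In the two-sided case, Jensen's inequality gives $\gamma(\mathbf u,t)\le\int_0^1(1\wedge\sqrt{tb_s/n})\,ds$ on any graph. On the grid with $\phi_d=d^{-r}$, this has order
$$\sqrt{t/n}\quad(r>k/2),\qquad\sqrt{t/n}\,\log(en/t)\quad(r=k/2),\qquad(t/n)^{r/k}\quad(r<k/2).$$
Corollary 2 of Blanchard et al. (2023) gives, respectively, $\sqrt{t/n}$, $\sqrt{t/n}\,(\log n)^{1+k/2}$ and $\sqrt t\,n^{-r/k}$. Their result also holds under a weaker, directed assumption. For graph-mixing data, Theorem 4 improves their last two rates.

**Networks of exponential growth.** Let $G$ have maximum degree $\Delta$, and let $\phi_d=e^{-d/\tau}$ with $(\Delta-1)e^{-1/\tau}<1$. Then (4) with $\eta=0$ gives $\rho_1(\mathbf u,t)=O_{\Delta,\tau}(\sqrt{t/n})$. If balls grow exponentially, as in expanders, then so does $\chi_f^{(d)}$. For fixed $t$, Theorem 1 then misses this rate by a power of $n$.

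**Inhomogeneous networks.** Join a clique of $n/2$ vertices to one end of a path of $n/2$ vertices, and let $\phi_d=d^{-2}$. By Theorem 3(i), the usual empirical loss has a worst-case error bounded away from zero. By (4), uniform weights on the path give $O(\sqrt{t/n})$. Proposition 5(b) finds rate-optimal weights automatically, including on graphs with no such evident decomposition.

## 5 CONCLUSION

One energy functional governs the generalization error of weighted empirical losses, the best possible risk certificates, and the minimax excess risk under graph-mixing. We close with what remains open.

**The remaining gaps.** If neither case of Proposition 1 applies, we locate the minimax rate only between its expressions for $(\phi_{2d})$ and $(\phi_d)$. For geometric mixing this is a factor of two in $\tau$, which can change the exponent of $n$ on graphs of exponential growth. In the two-sided case, a factor $\sqrt{\log n}$ also separates our bounds.

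**Other complexity measures.** Our bounds measure complexity by relative entropy. The online reduction of Abélès et al. (2024a) also covers other strongly convex functionals. It would be interesting to find online learners that use all distances at once and extend the present rates to those functionals.

# Supplementary material

## A Omitted proofs

### A.1 Proof of Proposition 1

We first prove a partition lemma, which is also the basis of the lower bounds.

**Lemma 1.** *For every $s\ge0$ and $m\in[0,\infty)^V$, there is a partition $\mathcal C$ of $V$, with each cell contained in some $B_s(x)$, such that*
$$\sum_vm_v\big(1\wedge m(B_s(v))\big)\le2\sum_{C\in\mathcal C}m(C)\big(1\wedge m(C)\big).$$

*Proof.* Write $B=B_s$ and start from $R_1=V$. While $R_i\neq\emptyset$, let $C_i$ be a non-empty set of the form $B(x)\cap R_i$, with $x\in V$, of largest mass. Put $R_{i+1}=R_i\setminus C_i$. The masses $m(C_i)$ are non-increasing, and
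$$m(B(u)\cap R_i)\le m(C_i)\qquad\text{for all }u\in V.$$

Let $H$ be the union of the cells of mass greater than one. These cells come first, so $m(B(u)\setminus H)\le1$ for all $u$. By symmetry of $B$, the left-hand side of the lemma is at most
$$m(H)+\sum_{u\in H}m_u\,m(B(u)\setminus H)+\sum_{u,v\notin H,\ u\in B(v)}m_um_v.$$
The first two terms total at most $2m(H)$. In the third, charge each pair to the first cell that contains one of its members. The charge to $C_i$ is at most $2\sum_{u\in C_i}m_u\,m(B(u)\cap R_i)\le2m(C_i)^2$. ∎

To prove the proposition, it suffices to show $\mathcal E_q\le K'\tilde{\mathcal E}_q$. Indeed, if $\tilde{\mathcal E}_q(\lambda a)=t$, then (2) gives $\mathcal E_q(\lambda a/K')\le t$, and (3) gives $\rho_q(a,t)\le K't/\lambda$.

In case (a), $\tilde B_s(v)\supseteq B_{Ks}(v)$. Integrating over $s\in[0,q/K]$ gives $\tilde{\mathcal E}_q\ge\mathcal E_q/K$.

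In case (b), fix $s$. If $\phi_d>s$ for all finite $d$, then $\tilde B_s=B_s$. Otherwise, for some integer $j\ge0$, the sets $B_s(v)$ and $\tilde B_s(v)$ are the balls of radii $j$ and $j/2$. Each cell $C$ from Lemma 1 contains a set $C'$ of diameter at most $j/2$ with $m(C')\ge m(C)/K$. Since $C'\subseteq\tilde B_s(v)$ for $v\in C'$,
$$\sum_{v\in C}m_v\big(1\wedge m(\tilde B_s(v))\big)\ge K^{-2}m(C)\big(1\wedge m(C)\big).$$
Sum over the cells, apply Lemma 1, and integrate over $s$. ∎

### A.2 Proof of Proposition 2

Let $\rho=\rho_q^*(t)$ and $\lambda=t/\rho$, and choose $m$ with $m(V)=\lambda$ and $\mathcal E_q(m)=t$. Put $\beta=2\rho/q$. If $\beta\ge1$, any $T$ works, because every rate is at most $q\le2\rho$.

Suppose $\beta<1$. A vertex with $m_v>\beta$ contributes at least $q\beta m_v=2\rho m_v$ to the energy, so these vertices have total mass at most $\lambda/2$. Include each other vertex in $T$ independently with probability $m_v/\beta$, and set $m'=\beta\mathbf 1_T$. Then $\mathbb E\,m'(V)\ge\lambda/2$.

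Separating $v$ from the rest of $B_s(v)$, independence and Jensen's inequality give
$$\mathbb E\big[m'_v\big(1\wedge m'(B_s(v))\big)\big]\le m_v\big(\beta+(1\wedge m(B_s(v)))\big).$$
Thus $\mathbb E\,\mathcal E_q(m')\le q\beta\lambda+t=3t$, and $\mathbb E[8\rho\,m'(V)-\mathcal E_q(m')]\ge t$. Some outcome therefore has $t+\mathcal E_q(m')\le8\rho\,m'(V)$. For this outcome $T\ne\emptyset$, and (3) gives the claim. ∎

### A.3 Proof of Proposition 3

If $q=0$, the variables vanish, so assume $q>0$. For $\theta\in[0,1]$, let $\psi(\theta)=\log\mathbb E\exp(\theta\sum_um_uX_u)$. Put $Y_u=X_u+1-q\in[0,1]$ and $f=\exp(\theta\sum_um_uY_u)$. Then
$$\psi'(\theta)=\sum_vm_v\,\mathbb E[X_vf]/\mathbb Ef.$$

Fix $v$, and choose $0=s_0<\dots<s_J=q$ so that $B_s(v)$ is constant on each $[s_i,s_{i+1})$. Define
$$F_i=\exp\Big(\theta\sum_{u\notin B_{s_i}(v)}m_uY_u\Big)\quad(i<J),\qquad F_J=f.$$
Because $Y_u\ge0$, we have $0\le F_0\le\dots\le F_J$. This monotonicity is why a one-sided assumption suffices.

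By (1), $\mathbb E[X_vF_0]\le0$. For $1\le i<J$, the non-negative increment $F_i-F_{i-1}$ depends only on variables outside $B_{s_i}(v)$, so (1) gives
$$\mathbb E[X_v(F_i-F_{i-1})]\le s_i\,\mathbb E[F_i-F_{i-1}].$$
The same holds for $i=J$, since $X_v\le q$. Summing by parts,
$$\mathbb E[X_vf]\le\sum_{i=1}^Js_i\,\mathbb E[F_i-F_{i-1}]=\sum_{i=0}^{J-1}(s_{i+1}-s_i)\,\mathbb E[f-F_i].$$
Finally,
$$f-F_i\le f\big(1-e^{-m(B_{s_i}(v))}\big)\le f\cdot\big(1\wedge m(B_{s_i}(v))\big).$$
Hence $\psi'(\theta)\le\mathcal E_q(m)$. Integrating over $[0,1]$ finishes the proof. ∎

### A.4 Proof of Proposition 4

Put $m=\lambda a$ and $Y_A=\sum_{v\in A}m_vX_v$. Choose $A_0\subseteq V$ to maximize $\mathbb Ee^{Y_{A_0}}$, and set $m$ to zero outside $A_0$. It suffices to bound $\log\mathbb Ee^{Y_V}$ for this new vector $m\le\lambda a$.

Define
$$f=\frac{e^{Y_V}}{\mathbb Ee^{Y_V}},\qquad f_A=fe^{-Y_A},\qquad\beta(B)=\max_{A\subseteq B}\mathbb E\big[f\cdot(1\wedge|Y_A|)\big].$$
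The variable $f_A$ depends only on coordinates outside $A$. The choice of $A_0$ ensures $\mathbb Ef_A\le\mathbb Ef=1$, and therefore
$$\mathbb E|f-f_A|\le2\,\mathbb E(f-f_A)_+\le2\beta(A).\tag{6}$$

Fix $v$ and write $B^j=B_{2^{-j}}(v)$ for $j\ge1$. These sets increase with $j$. Let $F,F_1,F_2,\dots$ be uniformly bounded, with $F_j$ depending only on coordinates outside $B^j$. Telescoping, and using (1) for both signs, gives
$$|\mathbb E[X_vF]|\le\mathbb E|F-F_1|+\sum_{j\ge1}2^{-j}\,\mathbb E|F_j-F_{j+1}|\le3\sum_{j\ge1}2^{-j}\,\mathbb E|F-F_j|.\tag{7}$$
The remainder in the telescoping sum vanishes because $|\mathbb E[X_vF_j]|\le2^{-j}\mathbb E|F_j|\to0$.

Set
$$r_v=\sum_{j\ge1}2^{-j}\beta(B^j)\le2\int_0^1\beta(B_s(v))\,ds.$$
Taking $F=f$ and $F_j=f_{B^j}$ in (7) yields $|\mathbb E[X_vf]|\le6r_v$.

Next, let $g$ be the projection of $\mathbb R$ onto $[-1,1]$. For $A\subseteq V$, take $F=fg(Y_A)$ and $F_j=f_{B^j}\,g(Y_{A\setminus B^j})$. Then
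$$|F-F_j|\le|f-f_{B^j}|+2f\cdot(1\wedge|Y_{A\cap B^j}|),$$
so (6) and (7) give $|\mathbb E[X_vfg(Y_A)]|\le12r_v$.

Define $\omega_v=12m_vr_v$. For every $A$,
$$\big(\mathbb E[f\cdot(1\wedge|Y_A|)]\big)^2\le\mathbb E[fY_Ag(Y_A)]=\sum_{v\in A}m_v\,\mathbb E[X_vfg(Y_A)]\le\omega(A).$$
Hence $\beta(B)\le1\wedge\sqrt{\omega(B)}$ for every $B$. Substituting this into the bound on $r_v$ gives
$$\omega(V)\le24\lambda\,\gamma(a,\omega(V)).$$
If $\omega(V)=xt$ with $x>1$, then $\gamma(a,xt)\le\sqrt x\,\gamma(a,t)$ would give $xt\le\sqrt x\,t$, which is false. So $\omega(V)\le t$. Since $\mathbb E[f\log f]\ge0$, we conclude that
$$\log\mathbb Ee^{Y_V}\le\mathbb E[fY_V]\le6\sum_vm_vr_v\le t/2.\qquad∎$$

### A.5 Proof of Proposition 5

**(a)** Let $m=\lambda a$ with $\tilde{\mathcal E}_q(m)=t$. For $s\in[0,q)$, let $\mathcal C_s$ be the partition from Lemma 1 for the profile $\tilde\phi$, chosen piecewise constant in $s$. Let $y_C$ be the Lebesgue measure of $\{s\in[0,q):C\in\mathcal C_s\}$. Then (S1) holds.

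Suppose a cell $C\subseteq\tilde B_s(x)$ contains two vertices at distance at least $d$. One of them is at distance $j\ge d/2$ from $x$, so $s<\phi_{2j}\le\phi_d$. At each level exactly one cell contains a given vertex, so (S2) follows.

By Lemma 1,
$$\Psi:=\sum_Cy_C\,m(C)\big(1\wedge m(C)\big)\ge t/2.$$
Put $\kappa=t/(4\Psi)\le1/2$ and $z_C=\kappa y_C(1\wedge m(C))$. Then $\sum_Cz_C^2/y_C\le\kappa^2\Psi\le t/8$, which is (S3). Also
$$\sum_va_vD_v=\kappa\Psi/\lambda=\tilde\rho_q(a,t)/4.$$

**(b)** We use the following guarantee for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Over $R$ rounds with loss vectors $D^i\in[0,q]^V$, the algorithm plays vectors $a^i\in\Delta_V$, each depending only on earlier losses, such that
$$\frac1R\sum_{i=1}^R\sum_va^i_vD^i_v\le\min_v\frac1R\sum_{i=1}^RD^i_v+q\sqrt{\frac{\log n}{2R}}.$$

Take $R=\lceil3200\,n\log(2n)\rceil$. In round $i$, let $D^i$ be the shift of the model that part (a) gives for $a^i$. Let $\hat a$ be the iterate with the smallest value of $\tilde\rho_q(a^i,t)$, and call this value $\rho$.

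Conditions (S1)–(S3) are convex, so the average of the $R$ models is a shock model. Its shift satisfies
$$\min_vD_v\ge\frac\rho4-\frac q{80\sqrt n}.$$
The vertices with $\hat a_v\ge1/(2n)$ carry at least half of the weight. Since $v\in\tilde B_s(v)$, this gives $\rho\ge\frac q2\big(1\wedge\frac t{2n\rho}\big)$. As $t\ge\log2$, it follows that $\rho\ge q/(4\sqrt n)$. Hence $\min_vD_v\ge\rho/4-\rho/20=\rho/5$.

Each round solves a piecewise quadratic equation for $\lambda$ with $O(n^2)$ pieces, and builds $O(n)$ greedy partitions. The total number of operations is therefore polynomial in $n$. ∎

### A.6 Proof of Theorem 3

Call a law of $\xi\in\{0,1\}^V$ *mixing* if $(\mathbb E\xi_v-\xi_v)_v$ is $(G,\phi)$-mixing. We need three preliminary facts.

**Two laws from a shock model.** Let $N_C$ be independent Poisson variables, and set $\xi_v=\mathbf 1\{\sum_{C\ni v}N_C\ge1\}$. Write $\nu$ for the law of $\xi$ when the Poisson means are $y_C$, and $\nu'$ when they are $y_C-z_C$. The mean of $\xi_v$ is $p=1-e^{-q}\le q$ under $\nu$. Under $\nu'$ it is $p-g_v$, where
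$$g_v=e^{-q}(e^{D_v}-1)\ge D_v/e.$$
By data processing and (S3),
$$\mathrm{KL}(\nu'|\nu)\le\sum_C\Big((y_C-z_C)\log\big(1-\tfrac{z_C}{y_C}\big)+z_C\Big)\le\sum_C\frac{z_C^2}{y_C}\le\frac t8.$$

Both laws are mixing. To see this, fix $v$ and $d$, and let $O=\{u:\operatorname{dist}(u,v)\ge d\}$. Write $1-\xi_v=I_1I_2$. Here $I_1$ indicates that no set containing $v$ and disjoint from $O$ receives a shock, and $I_2$ indicates the same for sets containing $v$ and meeting $O$. Since $I_1$ is independent of $(I_2,\xi_O)$, condition (S2) gives
$$\mathbb E[I_1I_2\,|\,\xi_O]-\mathbb E[I_1I_2]\le\mathbb E[I_1]\,(1-\mathbb EI_2)\le\phi_d.$$

**Local randomization.** Given $\xi$, draw independent Bernoulli variables $\xi_v^*$ with means $\theta_v\xi_v+\beta_v$, where $\theta_v,\beta_v\ge0$ and $\theta_v+\beta_v\le1$. Then
$$\mathbb E\big[\mathbb E\xi_v^*-\xi_v^*\,\big|\,\xi_O,\xi_O^*\big]=\theta_v\,\mathbb E\big[\mathbb E\xi_v-\xi_v\,\big|\,\xi_O\big].$$
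So this operation preserves both one-sided and two-sided mixing. Applied to two laws, it does not increase their relative entropy.

**A testing inequality.** If $t\ge\log2$ and $\mathrm{KL}(Q'|Q)\le t/8$, then
$$Q(A)\le e^{-t}\quad\Longrightarrow\quad Q'(A)\le3/4.\tag{8}$$
Indeed, the Donsker–Varadhan inequality for $t\mathbf 1_A$ gives $tQ'(A)\le t/8+\log(2-e^{-t})$. The last term is concave in $t$ and vanishes at zero. For $t\ge\log2$, it is therefore at most $t\log(3/2)/\log2<0.6\,t$.

**Proof of (i).** Take $t=\log M$ and the model from Proposition 5(a). Put
$$\varepsilon=\sum_va_vg_v\ge\frac{\tilde\rho_q(a,t)}{4e},\qquad\Gamma=\sum_va_v(p-\xi_v).$$
If $\Gamma_1,\dots,\Gamma_M$ are independent and centered, Jensen's inequality in $\Gamma_M$ gives
$$\mathbb E\max_{w\le M}\Gamma_w\ge\mathbb E\big(\max_{w<M}\Gamma_w\big)_+.\tag{9}$$

Suppose first that $\nu(\Gamma\ge\varepsilon/2)>1/M$. Let the $M$ loss fields $(Z_v(w))_v$ be independent with law $\nu$. This law of $S_n$ belongs to $\mathcal P_{M,q}$. By (9), the expected maximal gap is at least
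$$\tfrac\varepsilon2\big(1-(1-1/M)^{M-1}\big)\ge\varepsilon/4.$$

Otherwise, (8) gives $\nu'(\Gamma<\varepsilon/2)\ge1/4$. Since $\mathbb E_{\nu'}\Gamma=\varepsilon$,
$$\mathbb E_{\nu'}(\Gamma-\varepsilon)_+=\mathbb E_{\nu'}(\varepsilon-\Gamma)_+\ge\varepsilon/8.$$
Randomize $\nu'$ with $\theta_v=1/2$ and $\beta_v=g_v/2$. The resulting law is mixing, and all its means equal $p/2$. Its gap $\Gamma^*=\sum_va_v(p/2-\xi_v^*)$ satisfies $\mathbb E[\Gamma^*|\xi]=(\Gamma-\varepsilon)/2$, so $\mathbb E(\Gamma^*)_+\ge\varepsilon/16$. Take $M$ independent loss fields with this law, and apply (9).

In both cases the expected maximal gap is at least $\tilde\rho_q(a,t)/(64e)$, and $64e<200$.

**Proof of (ii) and (iii).** Take $t=\log M$ for (ii) and $t=\log(M/\delta)$ for (iii). Use the model from Proposition 5(b), and put
$$\varepsilon=\min_vg_v\ge\tilde\rho_q(\hat a,t)/(5e).$$
Randomize both $\nu$ and $\nu'$ with $\theta_v=\varepsilon/g_v$ and $\beta_v=(1-\theta_v)p$. This gives mixing laws $\nu_0$ and $\nu_1$ with constant means $p$ and $p-\varepsilon$, and with $\mathrm{KL}(\nu_1|\nu_0)\le t/8$.

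Under $Q_0$, let the $M$ loss fields be independent with law $\nu_0$. Under $Q_j$, change the law of the $j$-th field to $\nu_1$. All these laws lie in $\mathcal P_{M,q}$, and $\mathrm{KL}(Q_j|Q_0)\le t/8$.

For (ii), draw $W$ from $\widehat P$. Adjoining $W$ leaves the relative entropies unchanged. Some $j$ has $Q_0(W=j)\le1/M$, so (8) gives $Q_j(W\ne j)\ge1/4$. The expected excess risk under $Q_j$ is thus at least $\varepsilon/4$.

For (iii), let $A_j$ be the event that $j$ is the only index with $U(S_n,j)<p$. These events are disjoint, and under $Q_0$ the certificate fails on each of them. So some $j$ has $Q_0(A_j)\le\delta/M=e^{-t}$. Under $Q_j$, the certificate fails whenever $U(S_n,i)<p$ for some $i\ne j$. By (8),
$$Q_j\big(U(S_n,j)<p\big)\le Q_j(A_j)+\delta\le7/8.$$
Since $\mathcal L(j)=p-\varepsilon$ under $Q_j$, the claim follows. ∎

### A.7 Proof of the lower bound in Theorem 4

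Let $t=\log M$ and $\gamma^*=\min_a\check\gamma(a,t)$, and write $\check B_s$ for the neighborhoods of the profile $(\phi_{4d})_d$. The expression maximized in $\check\gamma$ is linear in $a$, and concave and continuous in $\omega$. By the minimax theorem, some $\omega$ with $\omega(V)\le t$ satisfies
$$\int_0^1\Big(1\wedge\sqrt{\omega(\check B_s(v))}\Big)ds\ge\gamma^*\qquad\text{for every }v.$$
Testing with a uniform $\omega$ shows that $\gamma^*\ge1/(2\sqrt n)$. Put $J=\lceil\log_2(4\sqrt n)\rceil$ and $h_j(v)=1\wedge\omega(\check B_{2^{-j}}(v))^{1/2}$. Since $2^{-J}\le\gamma^*/2$,
$$\sum_{j=1}^J2^{-j}h_j(v)\ge\gamma^*/2\qquad\text{for every }v.$$

For each $j\le J$, make a Vitali selection. Scan the vertices in order of decreasing $h_j$, and keep $x$ if $\check B_{2^{-j}}(x)$ is disjoint from the neighborhoods of the vertices already kept. The kept vertices satisfy $\sum_xh_j(x)^2\le t$. Every $v$ has a kept vertex $x_j(v)$ whose neighborhood meets that of $v$, with $h_j(x_j(v))\ge h_j(v)$.

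If $x_j(u)=x_j(v)$, then $u$ and $v$ are joined by four steps, each from a vertex to a member of its neighborhood. If also $\operatorname{dist}(u,v)\ge d$, one of these steps has length at least $d/4$, and so $2^{-j}<\phi_d$.

Attach independent signs $\zeta_{j,x}\in\{-1,1\}$ to the kept vertices. Their means are $0$ under $\nu$ and $h_j(x)/\sqrt{8J}$ under $\nu'$. Given the signs, let the $\xi_v$ be independent Bernoulli variables with means
$$\frac12-\frac14\sum_{j=1}^J2^{-j}\zeta_{j,x_j(v)}.$$
A sign with mean $b$ has relative entropy at most $b^2$ from a fair sign, so $\mathrm{KL}(\nu'|\nu)\le t/8$.

Condition on the variables at distance at least $d$ from $v$, and on all the signs they use. Under either law, this changes the mean of $\xi_v$ by at most
$$\frac12\sum_{j:\,2^{-j}<\phi_d}2^{-j}\le\phi_d$$
in absolute value. Hence both laws satisfy the two-sided condition.

The means of $\xi_v$ are $p=1/2$ under $\nu$ and $p-g_v$ under $\nu'$, with $g_v\ge\gamma^*/(8\sqrt{8J})$. The randomization and testing argument in the proof of Theorem 3(ii) now gives expected excess risk at least $\gamma^*/(32\sqrt{8J})$. Since $J=O(\log(2n))$, this proves the claim. ∎
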